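\documentclass{scrartcl}

\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ha}{\widehat\alpha}
\newcommand{\hs}{\widehat\alpha_{\supseteq}}
\newcommand{\hg}{\widehat\gamma}

\title{Arrow's Theorem for Set-Rationalizable Choice with Few Winners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Set-rationalizable social choice functions are known to escape Arrow's impossibility by selecting several alternatives. We ask how many they have to select. Consider a set-rationalizable function for $n$ voters that is independent of irrelevant alternatives and never selects more than $k<n$ alternatives. We show that, if the universe of alternatives is sufficiently large in terms of $n$ and $k$, there is a profile in which $n-k$ voters prefer the same unchosen alternative to every chosen one. This bound is tight. If the function is also Paretian, the same happens in almost all profiles as the number of feasible alternatives grows, and there is a fixed coalition of $k$ voters whose common favorite is always chosen. For $k=1$, this coalition is Arrow's dictator. Anonymity, neutrality, and monotonicity are not assumed.
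\end{abstract}

\noindent\textbf{Keywords: }Social Choice Theory, Arrow's Theorem, Set-Rationalizability, Committee Elections, Condorcet Winning Sets\\
\noindent\textbf{JEL Classification Codes: }D01, D71

\section{Introduction}

A choice function specifies which alternatives are selected from each finite feasible set. A modest thing to ask of such a function is that it ignore what it rejects. If a hiring committee shortlists Ann and Bob out of four applicants, it would be odd for it to replace Bob by Carl on learning that Dora has withdrawn. The condition that rules this out goes back to \citet{Cher54} and is known as the strong superset property or~$\ha$. \citet{BrHa11} showed that it holds precisely if the choice function is \emph{set-rationalizable}, i.e., if each choice set is the unique maximal subset of the feasible set under some relation on sets of alternatives.

When a single alternative must be chosen, $\ha$ amounts to rationalizability by a linear order. By Arrow's theorem \citep{Arro51}, every Paretian social choice function (SCF) of this kind that is independent of irrelevant alternatives has a dictator. Admitting ties does little to help as long as choices are rationalized by a relation on alternatives, because dictators then give way to individuals or groups with veto power \citep[see, e.g.,][]{MCSo72,BlPo82,Sen77}. Set-rationalizability appears to be different. \citeauthor{BrHa11} pointed out that it is satisfied by the omninomination rule, the minimal covering set, and other SCFs that treat all voters equally and meet Arrow's remaining conditions. These functions, however, sometimes return very large sets. This leaves open whether the escape from Arrow's theorem needs large ties, or whether some fixed number of winners would do for every electorate.

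In this paper, we show that each additional winner accommodates just one additional voter. Let there be $n$ voters, and let $S$ be a set-rationalizable SCF that is independent of irrelevant alternatives and never returns more than $k<n$ alternatives. Our first result is that, in every sufficiently large universe, there is a profile in which $n-k$ voters prefer one and the same loser to all winners (Theorem~\ref{thm:overruled}). Thus, every method for filling $k$ seats from ranked ballots that is unaffected by the withdrawal of losers admits an election with $k+1$ candidates in which all but $k$ voters rank the only loser first. In this respect, nothing improves on letting $k$ designated voters pick one winner each. The obstacle is consistency and not the lack of a good choice. Every profile has a \emph{Condorcet winning set} \citep{ELS15} of at most five alternatives, i.e., a set such that no majority prefers an outsider to all of its members \citep{CLR+25,SNL26}. Choosing such sets in a set-rationalizable way takes exactly $(n+1)/2$ winners when $n$ is odd and the universe is infinite.

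For our second result, we add the Pareto condition and obtain a fixed coalition of $k$ voters that can place any alternative among the winners by ranking it first (Theorem~\ref{thm:arrow}). The size of this coalition is optimal up to one voter. For $k=1$, this is Arrow's conclusion, although we need many alternatives where Arrow needs three. Our third result shows that the first is not an artifact of one contrived profile. If $S$ is Paretian or neutral, then in almost all profiles on many alternatives, $n-k$ voters agree on a large number of losers that they prefer to every winner (Theorem~\ref{thm:typical}).

The closest earlier lower bound on the size of choice sets is due to \citet{BBSS18}, who showed that self-stable tournament solutions select at least half of the alternatives on average. \citet{Bran26} proved that only the bipartisan set attains this bound. These results concern neutral functions of the majority relation, and the bound relies on an expansion condition besides~$\ha$. \citet{HNPZ22} likewise relate the size of choice sets to expansion consistency. The withdrawal of losers is the subject of the theorem of \citet{DJL01} on strategic candidacy, which concerns a single winner. Its multi-valued extension by \citet{ErMc04} also restricts what happens when a winner withdraws. Finally, \citet{Bran27} derived small coalitions with nomination power from different premises, viz.\ strategyproofness and a strong form of efficiency under weak preferences.

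\section{Preliminaries}

Let $U$ be a universe of \emph{alternatives}, whose finite non-empty subsets are the \emph{feasible sets}, and let $N=\{1,\dots,n\}$ be a set of \emph{voters}. A \emph{profile} $R$ on a feasible set~$A$ consists of a linear order on $A$ for each voter. An \emph{SCF} $S$ assigns to every feasible set $A$ and every profile $R$ on $A$ a non-empty set $S(R,A)\subseteq A$ of \emph{winners}. The other members of $A$ are \emph{losers}. For $B\subseteq A$, we write $S(R,B)$ for the choice from $B$ under the restriction of $R$ to~$B$. Independence of irrelevant alternatives is thus part of the definition of an SCF.

An SCF is \emph{$k$-bounded} if it never returns more than $k$ winners. It is \emph{Paretian} if an alternative loses whenever there is another feasible alternative that all voters prefer to it. It is \emph{anonymous} if it is invariant under permutations of the voters, and \emph{neutral} if it commutes with renaming the alternatives.

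By Lemma~1 and Theorem~2 of \citet{BrHa11}, an SCF is \emph{set-rationalizable} if and only if, for all feasible sets $A$ and $B$ and all profiles $R$ on $A$,
\[
\tag{$\ha$}
S(R,A)\subseteq B\subseteq A \quad\text{implies}\quad S(R,B)=S(R,A).
\]
We use set-rationalizability only in this form. An SCF is \emph{self-stable} if, in addition, a set chosen from two feasible sets is also chosen from their union (condition~$\hg$). For our first result, one half of $\ha$ suffices:
\[
\tag{$\hs$}
S(R,A)\subseteq B\subseteq A \quad\text{implies}\quad S(R,B)\supseteq S(R,A).
\]
Condition $\hs$ says that winners remain winners when losers withdraw. It is also implied by Sen's contraction condition $\alpha$, and hence by ordinary rationalizability.

In these terms, Arrow's theorem for linear preferences reads as follows.

\begin{theorem}[Arrow, 1951]
If $|U|\ge 3$, then for every $1$-bounded, Paretian, and set-rationalizable SCF there is a voter whose favorite feasible alternative is always the winner.
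\end{theorem}

\section{Overruled Coalitions}

When there are several winners, a group of voters has a particularly clear complaint if its members agree on an alternative that each of them likes better than anything that was chosen.

\begin{definition}
An SCF $S$ \emph{overrules} a coalition $C\subseteq N$ on a feasible set $A$ if there are a profile $R$ on $A$ and a loser $z\in A\setminus S(R,A)$ such that every voter in $C$ prefers $z$ to every member of $S(R,A)$. A coalition is \emph{protected} if it is not overruled on any feasible set.
\end{definition}

Subsets of overruled coalitions are overruled. If all members of a protected coalition rank the same alternative first, this alternative wins. The main result of this section is that a $k$-bounded SCF satisfying $\hs$ on a large universe overrules some coalition of all but $k$ voters.

Since we do not assume neutrality, we first have to limit the role of the names of alternatives. We use Ramsey's theorem for this purpose, in a way that is familiar from complexity theory \citep[see, e.g.,][]{Yao81}. Fix $k$ and a linear order $<$ on $U$. Call $V\subseteq U$ \emph{canonical} for $S$ if
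\[
S(\pi(R),\pi(B))=\pi(S(R,B))
\]
for every non-empty $B\subseteq V$ with $|B|\le k(k+1)$, every profile $R$ on $B$, and every increasing map $\pi\colon B\to V$. Here, $\pi(R)$ is obtained from $R$ by renaming the alternatives according to~$\pi$.

\begin{lemma}\label{lem:ramsey}
For all $n$, $k$, and $m$, there is a number $m_0$ such that, if $|U|\ge m_0$, every SCF for $n$ voters has a canonical set of size $m$.
\end{lemma}

\begin{proof}
Let $j\le k(k+1)$ and identify each $j$-element set with $\{1,\dots,j\}$ in increasing order. The behavior of $S$ on such a set is then one of finitely many functions from profiles on $\{1,\dots,j\}$ to subsets of $\{1,\dots,j\}$. Regard this function as the color of the set. By Ramsey's theorem \citep{Rams30}, every sufficiently large set has a subset of any prescribed size whose $j$-element subsets all have the same color. It suffices to apply this for each $j$ in turn.
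\end{proof}

The profile we use is that of selfish voters who divide a sum of money. The following example shows the idea.

\begin{example}
Three voters divide $100$ units, and a $2$-bounded SCF chooses the divisions $(50,50,0)$ and $(50,0,50)$. For small integers $t$, consider
\[
X^t=\{(50+t,\,50-t,\,0),\ (50+t,\,0,\,50-t)\}.
\]
By $\ha$, the set $X^0$ is chosen from both $X^{-1}\cup X^0$ and $X^0\cup X^1$. Increasing $t$ by one turns the first of these feasible sets into the second without affecting any comparison of shares. An SCF that treats the two sets alike must therefore also choose $X^1$ from $X^0\cup X^1$, a contradiction. The shift exists because the shares of three voters can be varied, whereas two winners impose only two budget constraints.
\end{example}

\begin{theorem}\label{thm:overruled}
For all $1\le k<n$, there is a number $m_0(n,k)$ such that, if $|U|\ge m_0(n,k)$, every $k$-bounded SCF that satisfies $\hs$ overrules some coalition of $n-k$ voters.
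\end{theorem}

\begin{proof}
Let $c=k!$ and $\ell=k^2c+1$, and let $D$ be the set of vectors of $n$ non-negative integers with sum $n\ell$. Order $D$ lexicographically. Let $m_0(n,k)$ be the number given by Lemma~\ref{lem:ramsey} for $m=|D|$, and identify $D$, in increasing order, with a canonical set for the given SCF~$S$. In the profile $R$, voter $i$ prefers $x$ to $y$ if $x_i>y_i$, or if $x_i=y_i$ and $x$ is lexicographically larger than~$y$. Observe that $<$ and all preferences between $x$ and $y$ are determined by the signs of $x_1-y_1,\dots,x_n-y_n$.

Let $X=S(R,D)$. We claim that there are at most $k$ voters $i$ with $x_i\ge\ell$ for some $x\in X$. This proves the theorem, because all other voters prefer $(\ell,\dots,\ell)$ to every winner.

Assume for contradiction that $I$ is a set of $k+1$ such voters. For $i\in I$, the set $\{0\}\cup\{x_i: x\in X\}$ has at most $k+1$ elements, the largest of which exceeds $k^2c$. Hence, two consecutive elements differ by more than $kc$. Fix such a gap and let $X_i\ne\emptyset$ be the set of winners $x$ for which $x_i$ lies above it. Now consider the equations
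\[
\sum_{i\in I\,:\,x\in X_i} d_i=0 \qquad\text{for all } x\in X.
\]
These are at most $k$ homogeneous equations in $k+1$ unknowns, with coefficients $0$ and~$1$. By Cramer's rule, they have a non-zero integer solution with $|d_i|\le c$ for all $i\in I$. For $x\in X$ and integers $t$ with $|t|\le k$, define $x^t$ by
\[
x^t_i=\begin{cases} x_i+td_i & \text{if $i\in I$ and $x\in X_i$,}\\ x_i & \text{otherwise.}\end{cases}
\]
The equations ensure that $x^t$ has sum $n\ell$, and only coordinates larger than $kc$ are altered. Thus, $x^t\in D$.

Next, we show that the sign of $x^s_i-y^t_i$ depends only on $x$, $y$, $i$, and $s-t$. If $i\notin I$, or if neither $x$ nor $y$ is in $X_i$, the difference is $x_i-y_i$. If both are in $X_i$, it is $x_i-y_i+(s-t)d_i$. If exactly one is in $X_i$, then $|x_i-y_i|>kc$ and one term is altered by at most $kc$, so that the sign is that of $x_i-y_i$.

For $j\in\{0,\dots,k\}$, let
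\[
A_j=\{x^t : x\in X \text{ and } -j\le t\le k-j\}.
\]
By the previous paragraph, $x^t\mapsto x^{t+j}$ is a well-defined bijection from $A_j$ to $A_0$ that preserves $<$ and all preferences. Since $X\subseteq A_j\subseteq D$, condition $\hs$ yields $X\subseteq S(R,A_j)$. As $D$ is canonical and $|A_j|\le k(k+1)$, it follows that $x^j\in S(R,A_0)$ for all $x\in X$ and all~$j$. Finally, take $i\in I$ with $d_i\ne0$ and $x\in X_i$. Then $x^0,\dots,x^k$ are $k+1$ distinct winners in $A_0$, a contradiction.
\end{proof}

The bound is tight. For a non-empty coalition $K$, let $S_K$ return the favorite feasible alternatives of the members of $K$. This SCF is $|K|$-bounded, Paretian, and self-stable, and it protects every coalition that meets~$K$. It turns out that these simple SCFs are optimal no matter which coalitions one wishes to protect.

\begin{corollary}\label{cor:transversal}
Let $U$ be infinite and let $\mathcal C$ be a non-empty family of non-empty coalitions. There is a $k$-bounded set-rationalizable SCF that protects all members of $\mathcal C$ if and only if some set of at most $k$ voters meets every member of $\mathcal C$.
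\end{corollary}

\begin{proof}
If $K$ is such a set of voters, take $S_K$. The converse is trivial for $k\ge n$. For $k<n$, Theorem~\ref{thm:overruled} yields an overruled coalition $C$ of $n-k$ voters. No member of $\mathcal C$ is contained in $C$, so $N\setminus C$ meets all of them.
\end{proof}

For odd $n$, an SCF always returns a Condorcet winning set if and only if it protects all majorities. By Corollary~\ref{cor:transversal}, a $k$-bounded set-rationalizable SCF on an infinite universe can do so if and only if $k\ge(n+1)/2$.

\section{Protected Coalitions}

Theorem~\ref{thm:overruled} is a statement about one profile. In the presence of the Pareto condition, it can be turned into a statement about the power of a fixed coalition in all profiles. The link is the following lemma. Its proof arranges two choice sets so that each rejects the other, a device that \citet{BBSS18} used for tournaments.

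\begin{lemma}\label{lem:glue}
Let $S$ be Paretian and set-rationalizable. If $S$ overrules coalitions $C$ and $C'$ on disjoint feasible sets, then $C\cup C'\ne N$.
\end{lemma}

\begin{proof}
By $\ha$, we may assume that each of the two feasible sets contains only one loser. Let them be $A=X\cup\{z\}$ and $A'=Y\cup\{y\}$, with profiles $R$ and $R'$, such that $S(R,A)=X$ and $S(R',A')=Y$, the voters in $C$ rank $z$ first in $R$, and the voters in $C'$ rank $y$ first in~$R'$.

Assume that $C\cup C'=N$ and define a profile $Q$ on $A\cup A'$ as follows. Each voter in $C$ ranks $z$ first, then $A'$ as in $R'$, and then $X$ as in $R$. Each other voter, being a member of $C'$, ranks $y$ first, then $A$ as in $R$, and then $Y$ as in $R'$. The restrictions of $Q$ to $A$ and $A'$ are $R$ and $R'$, respectively.

All voters prefer $z$ to every member of $Y$. Hence, $S(Q,A\cup Y)\subseteq A$, and $\ha$ gives $S(Q,A\cup Y)=S(Q,A)=X$. Removing the loser $z$, we obtain $S(Q,X\cup Y)=X$. All voters also prefer $y$ to every member of $X$, and the same argument gives $S(Q,X\cup Y)=Y$. This is impossible, since $X$ and $Y$ are non-empty and disjoint.
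\end{proof}

\begin{theorem}\label{thm:arrow}
Let $1\le k<n$ and $|U|\ge m_0(n,k)$. Every $k$-bounded, Paretian, and set-rationalizable SCF protects some coalition of $k$ voters. In particular, an alternative wins whenever these $k$ voters rank it first.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:overruled} provides a coalition $C$ of $n-k$ voters that is overruled on a canonical set $D$ with $|D|\ge n\ell+1\ge 2k+2$. By $\ha$, it is overruled on a subset of $D$ of some size $j\le k+1$. As $D$ is canonical, $C$ is overruled on every $j$-element subset of~$D$.

Assume that $N\setminus C$ is overruled on some feasible set $A'$. By $\ha$, we may take $|A'|\le k+1$. Then $D\setminus A'$ has a $j$-element subset, and Lemma~\ref{lem:glue} is violated. Thus, $N\setminus C$ is protected.
\end{proof}

One might expect that some single voter is always protected, as under $S_K$. The next example shows that this is not so, and that the bound in Theorem~\ref{thm:arrow} can be lowered by at most one.

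\begin{example}\label{ex:scan}
Let $t\ge1$ and $n\ge 2t-1$. If some alternative is ranked first by all but at most $t-1$ voters, it is the only such alternative, and we let it be the only winner. Otherwise, let $j$ be the least number such that no alternative is ranked first by all but at most $t-1$ of the voters $1,\dots,j$, and choose the favorites of these $j$ voters.

This SCF is Paretian. It satisfies $\ha$, because the removal of losers does not reduce the support of the winner in the first case, and affects neither $j$ nor the favorites of the first $j$ voters in the second. By the minimality of $j$, the first $j-1$ voters have at most $t$ distinct favorites, so the SCF is $(t+1)$-bounded. Yet, every coalition of fewer than $t$ voters is overruled on every pair of alternatives. For $n=2t-1$, the choice from pairs is made by majority rule.
\end{example}

It follows from our two theorems that an even distribution of power requires a number of winners that is linear in the size of the electorate.

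\begin{corollary}
Let $U$ be infinite and let $S$ be $k$-bounded, Paretian, and set-rationalizable. If $S$ is anonymous, or if $n$ is odd and $S$ agrees with majority rule on pairs, then $k>n/2$.
\end{corollary}

\begin{proof}
Assume that $k\le n/2$. By Theorem~\ref{thm:arrow}, some coalition of $k$ voters is protected. This is incompatible with majority rule on pairs for odd $n$. If $S$ is anonymous, all coalitions of at least $k$ voters are protected, whereas Theorem~\ref{thm:overruled} yields an overruled coalition of $n-k\ge k$ voters.
\end{proof}

For majority rule, Example~\ref{ex:scan} comes within one winner of this bound. For anonymity, the omninomination rule $S_N$ comes within a factor of two.

\section{Typical Profiles}

An impossibility that rests on a single profile may be of little concern if such profiles are rare. For Arrow's theorem, this objection was answered by \citet{Kala02} and \citet{Moss12}. In this section, we show that with many alternatives the situation described in Theorem~\ref{thm:overruled} is the typical one.

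\begin{theorem}\label{thm:typical}
Let $1\le k<n$ and $0<\varepsilon<1$. There is a sequence $p_m\to1$ with the following property. Let $S$ be a $k$-bounded set-rationalizable SCF that is Paretian or neutral, and let $A$ be a feasible set of $m$ alternatives. Then, in at least a fraction $p_m$ of all profiles on $A$, there are $n-k$ voters and at least $m^{1-\varepsilon}$ alternatives such that each of these voters prefers each of these alternatives to every winner.
\end{theorem}

For the rest of this section, let $S$ and $A$ be as in the theorem, with $m\ge4k$. The proof again proceeds by shifting winners. This time, however, the shifted copies have to be found in a random profile, and we cannot pass to a canonical set.

\begin{definition}
Let $R$ be a profile on $A$ and $G\subsetneq X\subseteq A$. We say that $X$ can be \emph{shifted over}~$G$ if there are alternatives $x^-,x^+\in A\setminus X$ for $x\in X\setminus G$, all of them distinct, such that the map that fixes $G$ pointwise and sends each $x^-$ to $x$ and each $x\in X\setminus G$ to $x^+$ preserves the preferences of all voters.
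\end{definition}

A choice set can only be shifted if it contains one of a few alternatives that the SCF favors by name.

\begin{lemma}\label{lem:names}
There are sets $\Phi(G)\subseteq A$, one for each $G\subseteq A$ with $|G|<k$, whose sizes are bounded in terms of $n$ and $k$ and which have the following property for every profile $R$: if $S(R,A)$ can be shifted over $G$, then $S(R,A)\setminus G$ meets $\Phi(G)$.
\end{lemma}

\begin{proof}
Fix $G$. A \emph{pattern} $P$ is a profile on $G$ together with two $r$-tuples of placeholders, where $1\le r\le k-|G|$. For disjoint $r$-tuples $Y$ and $Z$ of distinct alternatives in $A\setminus G$, let $P[Y,Z]$ be the profile obtained by substituting $Y$ and $Z$ for the placeholders. Call $Y$ \emph{favored} for $P$ if there are $Z$ and $Z'$ such that $G\cup Y$ is chosen in both $P[Y,Z]$ and $P[Z',Y]$. If $S(R,A)$ can be shifted over $G$, then $\ha$ implies that any enumeration of $S(R,A)\setminus G$ is favored for some pattern.

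If $S$ is neutral, no tuple is favored, and we let $\Phi(G)=\emptyset$. If $S$ is Paretian, losers can be renamed without affecting the choice set. To see this, insert a new alternative directly below a loser in all rankings. The new alternative loses, so by $\ha$ the choice set is unchanged, and it remains so when the old loser is removed. As $m\ge4k$, there are enough spare alternatives to turn $Z$ and $Z'$ into any $r$-tuples disjoint from $G\cup Y$ in this way. Hence, if two disjoint tuples $Y$ and $Y'$ were favored for $P$, both $G\cup Y$ and $G\cup Y'$ would be the choice set in $P[Y,Y']$, which is impossible. Now select one favored tuple for each pattern that has one, and let $\Phi(G)$ consist of the members of the selected tuples. The number of patterns is bounded in terms of $n$ and $k$.
\end{proof}

To draw a uniformly random profile, place each alternative $x$ at an independent uniformly random point $(x_1,\dots,x_n)$ of $(0,1)^n$, and let voter $i$ prefer larger $i$th coordinates. We disregard the null event that two alternatives agree in some coordinate. For $G\subseteq A$, the \emph{anchors} in coordinate $i$ are the numbers $0$, $1$, and $g_i$ for $g\in G$. For $x\notin G$, let $\delta(x,G)$ be the product, over all $i$, of the distance from $x_i$ to the nearest anchor. For a sequence $\sigma=(x^1,\dots,x^r)$ of $r\le k$ distinct alternatives, write $G_j=\{x^1,\dots,x^{j-1}\}$ and define
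\[
\delta(\sigma)=\prod_{j=1}^r\delta(x^j,G_j)
\qquad\text{and}\qquad
f(\sigma)=|\{j : x^j\notin\Phi(G_j)\}|.
\]
For $0<\eta<1$, we call a placement \emph{$\eta$-regular} if
\begin{enumerate}
\item[(a)] every open axis-parallel box in $(0,1)^n$ of volume at least $m^{\eta-1}$ contains an alternative, and
\item[(b)] $\delta(\sigma)\ge m^{-f(\sigma)-\eta}$ for every sequence $\sigma$ of at most $k$ distinct alternatives.
\end{enumerate}

\begin{lemma}\label{lem:regular}
For fixed $\eta$, the probability that the placement is $\eta$-regular tends to $1$ as $m\to\infty$, uniformly in $S$ and $A$.
\end{lemma}

\begin{proof}
All sides of a box as in (a) have length at least $m^{\eta-1}$. For large $m$, the box therefore contains a box of at least half its volume whose corner coordinates are multiples of $1/m$. There are at most $(m+1)^{2n}$ boxes of the latter kind, and each is empty with probability at most $\exp(-m^\eta/2)$.

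For (b), fix $s$ with $k/(k+\eta)<s<1$. If $u$ is uniform on $(0,1)$ and $a\in[0,1]$, the expectation of $|u-a|^{-s}$ is at most $2/(1-s)$. By placing the members of $\sigma$ one after the other, we see that the expectation of $\delta(\sigma)^{-s}$ is bounded in terms of $n$, $k$, and $s$. By Markov's inequality, a given sequence with $f(\sigma)=f$ violates (b) with probability $O(m^{-s(f+\eta)})$. There are $O(m^f)$ such sequences, and $s(f+\eta)>f$ for all $f\in\{0,\dots,k\}$.
\end{proof}

The next lemma is the core of the argument. It contains no probability.\footnote{The use of tight sets in its proof resembles the treatment of rigid extensions in sparse random graphs by \citet{ShSp88}. The coloring argument in the fourth step is that of \citet{Seym74}.}

\begin{lemma}\label{lem:core}
For every $\theta>0$, there are $\eta>0$ and $m_1$, depending only on $n$, $k$, and $\theta$, such that for every $\eta$-regular placement of $m\ge m_1$ alternatives, at most $k$ voters $i$ have $x_i>1-m^{-\theta}$ for some winner $x$.
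\end{lemma}

\begin{proof}
Otherwise, there is a sequence of counterexamples along which $m\to\infty$ and $\eta\to0$. By passing to a subsequence, we can identify all choice sets with one set $X$ and assume that the following do not vary: the order of $X$ in each coordinate, the sets $\Phi(G)\cap X$ for $G\subsetneq X$, and the set of more than $k$ offending voters. By (b), the distance between any two of the numbers $0$, $1$, and $x_i$ for $x\in X$ is at least $m^{-3}$. We may thus also assume that each such distance is of the form $m^{-e+o(1)}$ for a constant $e\ge0$, which we call its \emph{exponent}. The exponent of a product is the sum of the exponents, and the exponent of a sum is their minimum.

\emph{First, we select the winners that will stay fixed.} Call $G\subseteq X$ \emph{tight} if it has an enumeration $\sigma$ such that the exponent of $\delta(\sigma)$ is at least $f(\sigma)$. Let $H(G)$ be the set of voters $i$ such that $1-x_i$ has a positive exponent for some $x\in G$. The empty set is tight, so we can take a set $G$ that is inclusion-maximal among the tight sets with $|H(G)|\le|G|$. Since $|H(X)|>k$, we have $G\ne X$.

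For $x\in X\setminus G$, let $e(x)$ be the exponent of $\delta(x,G)$. Applying (b) to $\sigma$ followed by $x$ shows that $e(x)\le1$, and that $e(x)=0$ if $x\in\Phi(G)$. In the latter case, $G\cup\{x\}$ would be tight and $H(G\cup\{x\})=H(G)$, contrary to the choice of $G$. Hence, $X\setminus G$ does not meet $\Phi(G)$. In view of Lemma~\ref{lem:names}, it remains to show that $X$ can be shifted over $G$ when $m$ is large.

\emph{Second, we group the remaining winners.} Fix a coordinate $i$. For $x\in X\setminus G$, let $a<x_i<b$ be the neighboring anchors, and let $\lambda$ and $\mu$ be the exponents of $x_i-a$ and $b-x_i$. Coordinate $i$ contributes $\max(\lambda,\mu)$ to $e(x)$. A \emph{cluster} consists of all members of $X\setminus G$ with the same $a$, $b$, $\lambda$, and $\mu$. Clusters in different coordinates are regarded as different. As $\lambda$ and $\mu$ are monotone in $x_i$ between two neighboring anchors, the members of a cluster are consecutive. Each cluster is thus bordered by two \emph{gaps}, each of which extends to the next anchor or the next cluster.

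Both gaps have exponent at most $\max(\lambda,\mu)$. This is clear for a gap that ends at an anchor. If a gap to another cluster had a larger exponent, its two endpoints would have the same $\lambda$ and $\mu$, which is impossible.

Call the cluster \emph{lopsided} if $\lambda\ne\mu$. In this case, one of the gaps, which we call \emph{wide}, has exponent strictly less than $\max(\lambda,\mu)$. To see this, assume by symmetry that $\lambda>\mu$, so that $b-a$ has exponent $\mu$. If the upper gap ends at $b$, its exponent is $\mu$. If it ends at $y_i$ for some $y\in X\setminus G$, then $y_i-a$ has exponent less than $\lambda$, since otherwise $y$ would belong to the cluster. The upper gap then has the same exponent as $y_i-a$.

\emph{Third, we count lopsided clusters.} Call $x\in X\setminus G$ \emph{critical} if $e(x)=1$. We claim that every non-empty set $F$ of critical winners meets more than $|F|$ lopsided clusters. Additional anchors can only decrease $\delta$. Appending the members of $F$ to $\sigma$ therefore raises the exponent of $\delta(\sigma)$ by at least $|F|$, and $f(\sigma)$ by at most $|F|$, so that $G\cup F$ is tight. By the choice of $G$, the set $H(G\cup F)\setminus H(G)$ has more than $|F|$ elements. For each of its elements $i$, there is some $x\in F$ such that $1-x_i$ has a positive exponent. Since $i\notin H(G)$, the cluster of $x$ in coordinate $i$ has $b=1$ and $\lambda=0<\mu$, and so is lopsided. This proves the claim.

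\emph{Fourth, we color lopsided clusters} red and blue so that every critical winner lies in a cluster of each color. We show by induction on $|F|$ that this can be achieved for every set $F$ of critical winners. For $F\ne\emptyset$, introduce an unknown $d_K$ for each lopsided cluster $K$ that meets $F$. By the third step, the equations $\sum_{K\ni x}d_K=0$ for $x\in F$ have a non-zero solution. Color $K$ red if $d_K>0$ and blue if $d_K<0$. Every $x\in F$ that lies in a colored cluster then lies in clusters of both colors. The other members of $F$ form a proper subset that meets only uncolored clusters, and the induction hypothesis applies to it.

\emph{Finally, we construct the shift.} For each cluster, declare one gap to be \emph{forward} and the other \emph{backward}, in such a way that the wide gap is forward for red clusters and backward for blue ones. For $x\in X\setminus G$, consider the product of the lengths of the forward gaps of its $n$ clusters. The exponent of this product is at most $e(x)$, and strictly smaller if $x$ is critical. In either case it is less than $1$. The same holds for the backward gaps.

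For each cluster $K$ and each of its gaps, divide the half of the gap next to $K$ into $|K|$ equal open intervals, and assign these to the members of $K$ in the order of their coordinates. The $n$ forward intervals of $x$ form a box whose volume has exponent less than $1$. For large $m$, it contains an alternative $x^+$ by (a). The backward intervals likewise yield an alternative $x^-$. These alternatives are distinct and lie outside $X$. In each coordinate, a cluster $K$ now appears as three consecutive blocks, $K^-$, $K$, and $K^+$, in increasing or in decreasing order. The three blocks have the same internal order, and they are interleaved neither with anchors nor with the blocks of other clusters. Hence, the map that fixes $G$ and sends $x^-$ to $x$ and $x$ to $x^+$ preserves all preferences, which contradicts Lemma~\ref{lem:names}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:typical}]
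Apply Lemma~\ref{lem:core} with $\theta=\varepsilon/(2n)$. Since regularity becomes more demanding as $\eta$ decreases, we may assume that $\eta\le\varepsilon/4$. By Lemma~\ref{lem:regular}, the placement is $\eta$-regular with probability tending to $1$. For a regular placement and large $m$, at least $n-k$ voters prefer every alternative in the box $(1-m^{-\theta},1)^n$ to every winner. This box has volume $m^{-\varepsilon/2}$. For large $m$, it contains at least $m^{1-\varepsilon}$ disjoint boxes of volume $m^{\eta-1}$, and by (a) each of them contains an alternative.
\end{proof}

\section{Concluding Remarks}

\begin{remark}[Committee elections]
Suppose that $S$ always selects $\min(k,|A|)$ alternatives and satisfies $\ha$, where $k<n$ and $|U|\ge m_0(n,k)$. In the profile of Theorem~\ref{thm:overruled}, remove all losers except the equal division. The result is an election with $k+1$ candidates whose only loser is the first choice of at least $n-k$ voters. For $n$ large relative to $k$, no such rule can thus guarantee even one seat to the common favorite of $99$ percent of the voters.
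\end{remark}

\begin{remark}[Weak preferences]
Theorems~\ref{thm:overruled} and~\ref{thm:arrow} remain valid if voters may be indifferent, with all preferences in the definitions read as strict. The proof of the former uses only a linear profile, and the construction in Lemma~\ref{lem:glue} simply copies any indifferences in $R$ and $R'$.
\end{remark}

\begin{remark}[Fixed feasible sets]
Let $U$ be finite, and let $F$ map each profile on $U$ to a non-empty set of at most $k<n$ winners. Assume that $F$ is Paretian and \emph{set-monotonic} \citep{Bran15}, i.e., its value does not change when a voter moves a loser down. Define $S(R,A)$ as the value of $F$ when all voters rank $A$ on top according to $R$, followed by the other alternatives in a fixed order. Then $S$ is a Paretian SCF. It satisfies $\ha$, because removing losers from $A$ amounts to moving losers down. If $|U|\ge m_0(n,k)$, Theorem~\ref{thm:arrow} therefore yields $k$ voters whose common favorite is always selected by $F$. For large universes, this extends the theorem of \citet{MuSa77} from one winner to $k$.
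\end{remark}

\begin{remark}[The number of alternatives]
Our bound $m_0(n,k)$ is a Ramsey number. For neutral SCFs, every set is canonical, and $\binom{n\ell+n-1}{n-1}$ alternatives suffice, where $\ell=k^2\,k!+1$. The dependence on $n$ can be removed at some loss. If $k<g\le n$, split the voters into $g$ nearly equal blocks that vote alike and apply Theorem~\ref{thm:overruled} to the blocks. With $m_0(g,k)$ alternatives, at least $n-k\lceil n/g\rceil$ voters are then overruled. We do not know whether polynomially many alternatives suffice in Theorem~\ref{thm:overruled}.
\end{remark}

\begin{remark}[The last voter]
Theorem~\ref{thm:arrow} provides a protected coalition of $k$ voters, and Example~\ref{ex:scan} shows that, for $k\ge2$ and $n\ge2k-3$, there need not be one with fewer than $k-1$. We leave open which of the two numbers is the right one.
\end{remark}

\end{document}
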